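# Passivity-preserving excitation control generically regulates at most two terminal voltages in lossless networks of synchronous machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stegink, De Persis and van der Schaft gave conditions under which a lossless network of sixth-order synchronous machines with constant excitation is shifted passive from mechanical power to frequency. This paper determines how much voltage control is compatible with that property. For every connected network of at least three machines and almost every operating point, no excitation controller with a nonsingular closed-loop Jacobian regulates three terminal voltages and preserves passivity. The controller may be centralized, dynamic and nonlinear, and the frequency droop may be arbitrarily large. We also give an explicit lower bound on the remaining sensitivity of the voltages to the load. Both statements are sharp: at generic, sufficiently light loads, static passivity-preserving feedbacks attain the bound and regulate any two prescribed voltages exactly.

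## I. INTRODUCTION

A power network has to keep both its frequency and its voltages near their nominal values. Passivity is an attractive tool for the first task, because it gives stability without conditions on inertias, controller gains or communication weights. In [1], Stegink, De Persis and van der Schaft carried this approach from the third-order machine model of [3] to a sixth-order model, and proved that a distributed controller achieves optimal dispatch. The excitation is constant in their analysis. They propose voltage control by passive controllers as an extension, and the question is raised again in [2, Sec. 8.1.1].

Several results suggest a positive answer. Storage functions exist for various voltage controllers in inverter networks [4]. Passive excitation feedback of an internal emf is allowed in [5]. Batteries are used in [6] to regulate the voltages of one-axis models, and in [7], together with the exciter and governor, to passivate a single machine. None of these works regulates the terminal voltages of a machine network through its exciters.

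On the negative side, particular regulators are known to reduce damping or destroy passivity [8], [9], which leaves open whether a better design exists. The closest work is that of Ishizaki, Nishino and Chakrabortty [10]. For two-axis machines with constant excitation, they show that passivity of the electromagnetic subsystem requires lossless lines and a symmetric synchronizing matrix. We use the same classical symmetry principle, but apply it to all excitation controllers at once.

Our main result is that, at almost every operating point, at most two terminal voltages can be regulated without losing passivity, however many exciters cooperate (Theorem 1). With three regulated voltages, the controller of [1] is moreover unstable for some gains, communication weights and added inertia. At generic light loads we attain the number two on every network, and we find the exact minimum voltage sensitivity of any set of buses (Theorem 2).

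Section II fixes the model and the controller class, and Section III describes the steady states. Section IV derives the symmetry condition. The lower bound is proved in Section V and attained in Section VI.

## II. PRELIMINARIES

Consider $n\ge3$ machines, indexed by $\mathcal V=\{1,\dots,n\}$, whose terminals are joined by a connected network of inductive lines. Let $L$ be its Laplacian, weighted by the inverse line reactances. As in [1], machine $i$ obeys
$$
\begin{aligned}
M_i\dot\omega_i&=u_i-K_i\omega_i-P_{ei}, &\dot\delta_i&=\omega_i,\\
T'_{di}\dot E'_{qi}&=E_{fi}-E'_{qi}+\hat X_{di}I_{di}, & T''_{di}\dot E''_{qi}&=E'_{qi}-E''_{qi}+\hat X'_{di}I_{di},\\
T'_{qi}\dot E'_{di}&=-E'_{di}-\hat X_{qi}I_{qi}, & T''_{qi}\dot E''_{di}&=E'_{di}-E''_{di}-\hat X'_{qi}I_{qi},
\end{aligned}\tag{1}
$$
where $\hat X=X-X'$ and $\hat X'=X'-X''$ on each axis. We include the droop $K$ in the plant, so $u-K\omega=P_m-P_d$. Unless stated otherwise, $K>0$. Parameters without the index $i$ are diagonal matrices, and $\delta_{ik}=\delta_i-\delta_k$.

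**Assumption 1.** As in [1], the inertias and time constants are positive and $X''_{di}=X''_{qi}$. On both axes of every machine, $X>X'>X''>0$ and $4\hat X'T'>\hat XT''$.

Phasors are written in the rotor frames, as in $\overline V_i=V_{qi}+jV_{di}$. The *terminal voltage* is $V_i=|\overline V_i|$. With $A_\delta:=\operatorname{diag}(e^{-j\delta_i})A\operatorname{diag}(e^{j\delta_i})$, the network equations are
$$
j\overline I=L_\delta\overline V,\qquad \overline E''=\overline V+jX''\overline I,\qquad P_{ei}=\operatorname{Re}(\overline V_i\overline I_i^*).\tag{2}
$$
Eliminating $\overline V$ gives the model of [1] with admittance matrix $-j\mathcal L$, where $\mathcal L=L(I+X''L)^{-1}$ is the Kron-reduced Laplacian.

Let the columns of $Y$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\eta=Y^T\delta$. Since $\mathbf 1^TP_e=0$, we can write $P_e=Yp$. Collect the $4n$ emfs in $E$. The quadratic part of the electrical energy of [1] is
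$$
H=\tfrac12(\overline E'')^*\mathcal L_\delta\overline E''+\tfrac12\sum_i\Big[\frac{E_{qi}'^2}{\hat X_{di}}+\frac{(E'_{qi}-E''_{qi})^2}{\hat X'_{di}}+\frac{E_{di}'^2}{\hat X_{qi}}+\frac{(E'_{di}-E''_{di})^2}{\hat X'_{qi}}\Big].
$$
Thus $H=\frac12E^T\mathcal H(\eta)E$ with $\mathcal H>0$. The port-Hamiltonian form of [1] reads
$$
\dot E=-\Lambda\big(\mathcal H(\eta)E-ZE_f\big),\qquad p=\nabla_\eta H.\tag{3}
$$
Here $Z^TE=\hat X_d^{-1}E'_q$, and $\Lambda$ has one block $\begin{bmatrix}\hat X/T'&\hat X/T'\\0&\hat X'/T''\end{bmatrix}$ for each axis of each machine. Assumption 1 gives $\Lambda+\Lambda^T>0$.

An *excitation controller* is any $C^1$ system
$$
\dot\zeta=f(\zeta,\omega,\eta,E,u),\qquad E_f=h(\zeta,\omega,\eta,E,u).\tag{4}
$$
Fix a steady state of (1) with $\omega=0$ and $u=\bar u=Y\bar p$. The controller is *admissible* if this state extends to an equilibrium of (1), (4) whose Jacobian in $(\omega,\eta,E,\zeta)$ is nonsingular. This holds, for example, if the equilibrium is exponentially stable.

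For an admissible controller, every constant input $u=Yp$ near $\bar u$ has a unique nearby equilibrium. There $\omega\in\operatorname{span}\mathbf 1$, and summing the swing equations gives $\omega=0$ and $P_e=Yp$. The steady-state voltages are therefore functions of $p$. Their derivative at $\bar p$ is the *sensitivity* $S\in\mathbb R^{n\times(n-1)}$.

For $R\subseteq\mathcal V$, let $S_R$ consist of the rows of $S$ in $R$. The controller *regulates* $R$ if the voltages $V_i$, $i\in R$, do not depend on $p$ near $\bar p$. In that case $S_R=0$.

The controlled network is *passive* if some function $\bar H\ge0$, vanishing at the equilibrium, satisfies $\dot{\bar H}\le(u-\bar u)^T\omega$ near it. No particular form of $\bar H$ is required.

Finally, the dispatch controller for the cost $\frac12P_m^TQP_m$, $Q>0$, is
$$
T\dot\theta=-L_c\theta-Q^{-1}\omega,\qquad u=Q^{-1}\theta-P_d-\mu\dot\omega.\tag{5}
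$$
Here $T>0$ and $\mu\ge0$ are diagonal, and $L_c$ is the Laplacian of a connected undirected communication graph. In [1], $\mu=0$. The stability theorem there covers every $\mu$, because with constant excitation this term only replaces $M$ by $M+\mu$.

## III. STEADY STATES OF THE MULTI-MACHINE MODEL

Define $c=(X_q+X_qLX_q)^{-1}$. As the inverse of an irreducible, symmetric, nonsingular M-matrix, $c$ is positive definite and has positive entries.

**Proposition 1.** The steady states of (1) with $\omega=0$, together with their inputs, are smoothly parametrized by $(\rho,\eta)\in\mathbb R^n\times\mathbb R^{n-1}$. They satisfy
$$
\overline V_i=X_{qi}\sum_kc_{ik}\rho_ke^{-j\delta_{ik}},\qquad P_{ei}=\rho_iI_{qi}=\sum_kc_{ik}\rho_i\rho_k\sin\delta_{ik},\tag{6}
$$
$$
E_f=\rho-(X_d-X_q)I_d,\qquad E'_q=E_f+\hat X_dI_d,\qquad E'_d=-\hat X_qI_q.\tag{7}
$$

*Proof.* The equation $\dot E=0$ is equivalent to the last two equations of (7) together with
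$$E''_d=-(X_q-X'')I_q,\qquad E''_q=E_f+(X_d-X'')I_d.$$
The first of these says that $\rho:=\overline V+jX_q\overline I$ is real. The second then becomes the formula for $E_f$. By (2), $\rho=(I+X_qL)_\delta\overline V$, which gives $\overline V$. Finally, $P_{ei}=\operatorname{Re}(\rho_i\overline I_i^*)=\rho_iI_{qi}$ and $I_{qi}=-\operatorname{Im}\overline V_i/X_{qi}$. ∎

An *operating point* is such a steady state with all $\rho_i>0$. "Almost every" refers to Lebesgue measure in $(\rho,\eta)$.

At an operating point with $\eta=0$ we have $\partial p/\partial\rho=0$ and $\partial V/\partial\rho=X_qc$, and $\partial p/\partial\eta=:C_0^{-1}$ is symmetric positive definite. So the Jacobian determinant of the analytic map $(\rho,\eta)\mapsto(p,V_1^2,\dots,V_n^2)$ is not identically zero. Hence $(p,V)$ are local coordinates at almost every operating point. In these coordinates put
$$
C=\frac{\partial\eta}{\partial p},\qquad N=\frac{\partial\eta}{\partial V}.
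$$
These matrices do not depend on any controller. We write $N_R$ for the columns of $N$ in $R$.

To describe light loads, fix $\rho>0$ and $d\in\mathbb R^n$, and consider the *ray* $\delta=\varepsilon d$ as $\varepsilon\to0$. Reversing the sign of $\eta$ reverses $p$ and preserves $V$ and $E_f$. At $\eta=0$ we also have $E_f=(I+X_dL)V$. In the coordinates $(p,V)$, it follows that
$$
C=C_0+O(\varepsilon^2),\quad N=O(\varepsilon),\quad \frac{\partial E_f}{\partial p}=O(\varepsilon),\quad\frac{\partial E_f}{\partial V}=I+X_dL+O(\varepsilon^2).\tag{8}
$$
In particular, the sensitivity under constant excitation is $O(\varepsilon)$.

## IV. RECIPROCITY

Under an admissible controller, the derivative of the steady-state angles with respect to $p$ is
$$\hat C=C+NS.$$
Let $G(s)$ and $G_\eta(s)$ be the transfer matrices of the linearization of (1), (4) from $u$ to $\omega$ and to $\eta$. They are analytic at $0$ and satisfy
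$$
Y^TG(s)=sG_\eta(s),\qquad G_\eta(0)Y=\hat C,\qquad G(0)=\frac{\mathbf 1\mathbf 1^T}{\mathbf 1^TK\mathbf 1}.\tag{9}
$$

### A. Passivity

The following is the classical low-frequency condition on positive real matrices [11], used in a similar way in [10].

**Proposition 2.** If the network with an admissible controller is passive, then $\hat C=\hat C^T\ge0$.

*Proof.* Start at the equilibrium, apply $u=\bar u+\tau\tilde u$, divide the integrated dissipation inequality by $\tau^2$, and let $\tau\to0$. The linearization then satisfies $\int_0^t\tilde u^T\omega\ge0$ from rest, so $G$ is positive real [11].

Let $s\to0$ with $\arg s=\alpha\in(-\pi/2,\pi/2)$. By (9), $\operatorname{Re}(e^{j\alpha}a^*\hat Ca)\ge0$ for every complex vector $a$. Since $\alpha$ is arbitrary, $a^*\hat Ca$ is real and nonnegative. ∎

### B. Stability of the Dispatch Controller

A non-passive system can typically be destabilized by some passive one [12]. Here the restricted family (5) already suffices. Step 2 below adapts the Rayleigh-difference argument for stable multiaffine polynomials [13], [14].

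**Proposition 3.** Suppose an admissible controller has $\hat C\ne\hat C^T$. Fix a diagonal $Q>0$, a communication graph, and a demand for which the operating point is an equilibrium under (5). Then there are diagonal $T,\mu>0$ such that this equilibrium of (1), (4), (5) is unstable for all sufficiently small communication weights.

*Proof. Step 1: slow exponential solutions.* For small $s\in\mathbb C$ and $a=(a_1,a_2)\in\mathbb C^{n-1}\times\mathbb C$, set
$$
u=Ya_1+\mathbf 1\,\frac{nsa_2-\mathbf 1^TG(s)Ya_1}{\mathbf 1^TG(s)\mathbf 1}=:\mathcal P(s)a,\qquad \delta=YG_\eta(s)u+\mathbf 1a_2=:\mathcal D(s)a.
$$
By (9), $G(s)u=s\delta$, $\mathcal P(0)=[Y\ \ 0]$ and $\mathcal D(0)=[Y\hat C\ \ \mathbf 1]$. For $z\in\mathbb C^n$ define
$$
\chi(s,z)=\det\big(\mathcal P(s)+\operatorname{diag}(z)\mathcal D(s)\big),\qquad A(z)=\mathcal D(0)\operatorname{adj}\big(\mathcal P(0)+\operatorname{diag}(z)\mathcal D(0)\big).
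$$
Both are affine in each $z_l$. The matrix $A(0)$ is a nonzero multiple of $\mathbf 1\mathbf 1^T$. Since $\partial_{z_i}\chi(0,0)=A_{ii}(0)$, the polynomial $\chi(0,\cdot)$ is nonzero.

*Step 2: a zero with positive imaginary parts.* Suppose $A_{ik}A_{ki}\ge0$ on $\mathbb R^n$ for all $i\neq k$. Two nonzero affine functions on $\mathbb R$ with nonnegative product are proportional. Hence $A_{ik}/A_{ki}$ has zero gradient near $0$, and so equals $1$. Thus $A(z)$ is symmetric for all $z$.

At $s=0$ and a real $z$ with $\chi\ne0$, this says that $\mathcal D(\mathcal P+\operatorname{diag}(z)\mathcal D)^{-1}$ is symmetric. By congruence, so is $(\mathcal P+\operatorname{diag}(z)\mathcal D)^T\mathcal D$. Then $\mathcal P^T\mathcal D=\operatorname{blockdiag}(\hat C,0)$ is symmetric, a contradiction.

We can therefore choose $i\neq k$ and a real $z$ with $\chi(0,z)\ne0$ such that $g=A(z)/\chi(0,z)$ has $g_{ik}g_{ki}=-b^2$, with $b>0$. Adding $t_i,t_k$ to the entries $z_i,z_k$ multiplies $\chi(0,z)$ by
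$$(1+t_ig_{ii})(1+t_kg_{kk})+b^2t_it_k.$$
This vanishes at $t_l=-1/(g_{ll}+jb)$, $l=i,k$, and both numbers have positive imaginary part. For this $t_k$ the expression is nonzero at $t_i=0$, so its slope in $t_i$ is nonzero.

Give the remaining entries small positive imaginary parts and solve again for the $i$th. This yields $z^0$ with all $\operatorname{Im}z^0_l>0$, $\chi(0,z^0)=0$ and $\partial_{z_i}\chi(0,z^0)\ne0$.

*Step 3: tuning.* Choose $\alpha>0$ with $\operatorname{Re}z_l^0+\alpha\operatorname{Im}z^0_l>0$ for all $l$. Let $s^2=\tau(j-\alpha)$, with $\operatorname{Re}s>0$ and $\tau>0$ small. Then $\chi(s,z)=0$ for some $z$ near $z^0$. Define positive numbers $\mu_l,T_l$ by
$$
\mu_l=\operatorname{Im}z_l/\tau,\qquad (Q_l^2T_l)^{-1}=\operatorname{Re}z_l+\alpha\operatorname{Im}z_l.
$$
Then $z_l=\mu_ls^2+(Q_l^2T_l)^{-1}$, so some $a\ne0$ gives $u=-(\mu s^2+Q^{-2}T^{-1})\delta$. Here $\delta\neq0$, since otherwise $u=0$ and $a=0$.

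With $\omega=s\delta$ and $\theta=-T^{-1}Q^{-1}\delta$, this is a mode $e^{st}$ of the linearized closed loop for $L_c=0$. By continuity of eigenvalues, an unstable mode persists for small $L_c$. ∎

## V. LIMITS OF VOLTAGE REGULATION

It remains to decide when $C+NS$ can be symmetric with $S_R=0$. The other rows of $S$ are free, so we must show that no choice of them cancels the asymmetry.

### A. Nondegeneracy

On the $(2n-1)$-dimensional space of steady states, consider the two-form
$$\sigma=\sum_idP_{ei}\wedge d\delta_i=\sum_adp_a\wedge d\eta_a.$$
For fixed $\rho$, (6) shows that $P_e$ is the $\delta$-gradient of $-\sum_{i<k}c_{ik}\rho_i\rho_k\cos\delta_{ik}$. The terms $d\delta_i\wedge d\delta_k$ therefore cancel, and
$$
\sigma=\sum_kd\rho_k\wedge\sum_ic_{ki}\rho_i\sin\delta_{ki}\,d\delta_{ki}.\tag{10}
$$
Use the coordinates $\rho_1,\dots,\rho_n,\delta_2,\dots,\delta_n$, with $\delta_1=0$. For $|R|=2m-1$ and $m\in\{1,2\}$, let $\Phi_R(\rho,\delta)$ be the coefficient of the top-degree form
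$$
\sigma^{n-m}\wedge\bigwedge_{i\in R}d(V_i^2).\tag{11}
$$
It is a polynomial in $\rho$ and in the sines and cosines of the angles.

**Proposition 4.** For every network and every $R$ with $|R|\in\{1,3\}$, the Taylor coefficient of $\varepsilon^{n-1}$ in $\Phi_R(\rho,\varepsilon d)$ is a nonzero polynomial in $(\rho,d)$.

*Proof.* Label the machines so that $R=\{1,\dots,2m-1\}$. Since the claim concerns a polynomial, we may evaluate it outside the set of operating points. Take $\rho_k=1$ for $k\le m$ and $\rho_k=0$ for $k>m$.

For $k>m$, the differential $d\delta_k$ then occurs in no $d(V_i^2)$. In (10) it occurs only in the term $a_k\,d\rho_k\wedge d\delta_k$, where
$$a_k=\sum_{i\le m}c_{ki}\sin\delta_{ki}.$$
Each of the $n-m$ factors $\sigma$ in (11) must supply one of these terms. Hence
$$
\Phi_R=\pm(n-m)!\,J\prod_{k>m}a_k,
$$
where $J$ is the Jacobian determinant of $(V_i^2)_{i\in R}$ with respect to the remaining $2m-1$ coordinates. For $\delta_k=\varepsilon(k-1)$, each $a_k$ has exact order $\varepsilon$.

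If $m=1$, then $J=2X_{q1}^2c_{11}^2$, and the claim follows.

If $m=2$, then as a function of the remaining coordinates $\rho_1,\rho_2,\delta_2$,
$$
V_i^2=X_{qi}^2\big(c_{i1}^2\rho_1^2+2c_{i1}c_{i2}\rho_1\rho_2\cos\delta_2+c_{i2}^2\rho_2^2\big).
$$
The Vandermonde formula gives
$$
J=\pm8\sin\delta_2\prod_{i\le3}X_{qi}^2\prod_{i<k\le3}(c_{i1}c_{k2}-c_{k1}c_{i2}).
$$
Up to sign, the three minors form the third row of $\operatorname{adj}(c_{RR})$.

The positive definite matrix $c_{RR}$ has positive entries, so no permutation makes its inverse block diagonal. The nonzero off-diagonal entries of the inverse thus form a connected graph on three vertices. Such a graph has a vertex adjacent to both others, and we choose the labels within $R$ so that this vertex is $3$. The diagonal entries of the inverse are positive, so all three minors are nonzero. Hence $J$ has exact order $\varepsilon$, and $\Phi_R$ has exact order $\varepsilon^{n-1}$. ∎

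Call an operating point *generic* if $(p,V)$ are local coordinates there and all $\Phi_R$ are nonzero. Call a ray *generic* if all the coefficients in Proposition 4 are nonzero at $(\rho,d)$. A nonzero analytic function vanishes only on a null set, so almost all operating points and rays are generic. No genericity of the network parameters is needed.

On a generic ray, all points with small $\varepsilon\ne0$ are generic, and $|\Phi_R|$ is bounded below by a positive multiple of $|\varepsilon|^{n-1}$.

### B. The Lower Bound

In the coordinates $(p,V)$,
$$
\sigma=\sum_{a,b}C_{ab}\,dp_a\wedge dp_b+\sum_{a,k}N_{ak}\,dp_a\wedge dV_k.\tag{12}
$$
Writing $\mathrm{vol}$ for the coordinate volume form, we obtain
$$\sigma^{n-1}\wedge dV_i=\pm(n-1)!\det(N_{\mathcal V\setminus i})\,\mathrm{vol}.$$
So every $N_{\mathcal V\setminus i}$ is invertible at a generic point. Along a ray, the change of coordinates stays nonsingular at $\varepsilon=0$. On a generic ray, Cramer's rule and (8) therefore give
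$$
N_{\mathcal V\setminus i}^{-1}=O(1/|\varepsilon|).\tag{13}
$$

Let $R\ne\emptyset$ and $U=\mathcal V\setminus R$. At a generic point, $\Xi=\ker N_U^T$ has dimension $|R|-1$. By the singular value decomposition, it has an orthonormal basis $(\xi_a)$ for which the vectors $\nu_a=N_R^T\xi_a$ are orthogonal. They are nonzero because $N$ has full row rank. Define
$$
\kappa_{ab}=\xi_a^T(C-C^T)\xi_b,\qquad \gamma_R=\Big(\sum_{a<b}\frac{\kappa_{ab}^2}{|\nu_a|^2+|\nu_b|^2}\Big)^{1/2}.\tag{14}
$$
For $|R|\le2$ the sum is empty, so $\gamma_R=0$.

**Proposition 5.** At a generic operating point, the minimum of the Frobenius norm $\|S_R\|_F$ over all $S$ with $C+NS$ symmetric is $\gamma_R$.

*Proof.* Write matrices in block form with respect to $\Xi\oplus\Xi^\perp$. As $S_U$ varies, $N_US_U$ has a zero first block row and an arbitrary second block row. So $S_R$ can be completed to a solution exactly when the upper left block of $C+N_RS_R$ is symmetric, that is,
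$$
\langle\nu_a\xi_b^T-\nu_b\xi_a^T,\ S_R\rangle_F=-\kappa_{ab}\qquad(a<b).
$$
The matrices $\nu_a\xi_b^T-\nu_b\xi_a^T$ are mutually orthogonal, with squared norms $|\nu_a|^2+|\nu_b|^2$. The solution of least norm therefore has norm $\gamma_R$. ∎

**Theorem 1.** Let Assumption 1 hold and let $|R|\ge3$.

1. At every generic operating point, $\gamma_R>0$.
2. At such a point, for any $K>0$, an admissible controller with $\|S_R\|_F<\gamma_R$ makes the network non-passive, and the instability of Proposition 3 occurs. This includes every admissible controller that regulates $R$.
3. On every generic ray, $\gamma_R$ has exact order $|\varepsilon|$. As the load tends to zero, admissible passivity-preserving controllers thus reduce $\|S_R\|_F$ by at most a bounded factor relative to constant excitation.

*Proof.* First let $|R|=3$. Rotate the $p$-coordinates so that the first two axes are $\xi_1,\xi_2$. Expand $\sigma^{n-2}\wedge\bigwedge_{i\in R}dV_i$ using (12). The differentials $dV_k$, $k\in U$, take up $n-3$ factors $\sigma$. Since the first two rows of $N_U$ vanish, these factors also supply $dp_3,\dots,dp_{n-1}$. The last factor supplies $dp_1\wedge dp_2$. Hence
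$$
\sigma^{n-2}\wedge\bigwedge_{i\in R}dV_i=\pm(n-2)!\,\kappa_{12}\det(N_U^TN_U)^{1/2}\,\mathrm{vol},\tag{15}
$$
where an empty determinant is $1$. Thus $\Phi_R\neq0$ implies $\kappa_{12}\ne0$ and $\gamma_R>0$. By Proposition 5, $\gamma_R$ cannot decrease when $R$ grows. This proves part 1.

If $\|S_R\|_F<\gamma_R$, then $\hat C$ is not symmetric by Proposition 5. Propositions 2 and 3 give part 2.

On a generic ray, (15) and $N=O(\varepsilon)$ bound $|\kappa_{12}|$ below by a positive multiple of $\varepsilon^2$. Since $\nu_a=O(\varepsilon)$, this gives the lower bound in part 3 for triples, and hence for all $R$. Conversely, $\kappa_{ab}=O(\varepsilon^2)$ by (8), and $1/|\nu_a|=1/|N^T\xi_a|=O(1/|\varepsilon|)$ by (13). So $\gamma_R=O(\varepsilon)$. ∎

**Remark 1.** The mechanism is visible on the path 1–2–3 with unit line reactances and $X_d=X_q=I$. Let $f_1,f_2$ be the line flows and $q_i$ the reactive outputs. Rotor $i$ leads its terminal voltage by $\arctan\big(P_{ei}/(V_i^2+q_i)\big)$. At fixed voltages, sending more power through bus 2 changes $q_2$, and so turns rotor 2 relative to its terminal without changing its active power.

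Take $V=\mathbf 1$, $f_1=0$ and $f_2=\varepsilon$. With the coefficients expanded to leading order, the symmetry $\partial\delta_{12}/\partial f_2=\partial\delta_{23}/\partial f_1$ reads
$$
\varepsilon+(-1,4,-1)\frac{\partial V}{\partial f_2}-(1,-4,-3)\frac{\partial V}{\partial f_1}=0.
$$
So passivity forces some $|\partial V_i/\partial f_l|\ge(1-o(1))|\varepsilon|/14$. To leading order, constant excitation gives $\partial V/\partial f_1=\frac\varepsilon4(1,2,1)^T$ and $\partial V/\partial f_2=-\frac\varepsilon4(3,6,7)^T$. For small $\varepsilon$, the largest sensitivity cannot be reduced by a factor of 25.

**Remark 2.** By (10), $\sigma$ vanishes when all $\rho_i$ are held fixed. The obstruction therefore does not appear in models that identify the bus voltage with a phasor on the rotor axis, such as the one in [3].

## VI. MINIMIZING VOLTAGE DEVIATIONS

To attain the bound, we first construct a family of steady states with the desired sensitivity. We then turn it into a feedback and find a storage function.

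### A. Families of Steady States

**Proposition 6.** At a generic operating point, let $S$ make $\hat C=C+NS$ symmetric and positive definite. Then there is a smooth family of steady states $E=E^*(\eta)$, $E_f=e(\eta)$ through that point, with sensitivity $S$, on which $p=\nabla W(\eta)$ and $\nabla^2W(\bar\eta)=\hat C^{-1}$. If $|R|\le2$ and $S_R=0$, the voltages in $R$ can be kept constant on the family.

*Proof.* Label the machines so that $R=\{1\}$ or $R=\{1,2\}$ in the last statement. Since $N_{\mathcal V\setminus1}$ is invertible, $(p,\eta,V_1)$ are local coordinates. Let $\Psi$ be smooth, with $\nabla\Psi(\bar p)=\bar\eta$ and $\nabla^2\Psi(\bar p)=\hat C$. Writing $V^0$ for the voltages at the operating point, set
$$\eta=\nabla\Psi(p),\qquad V_1=V_1^0+S_1(p-\bar p).$$
The sensitivity $S'$ of this family satisfies $NS'=NS$ and $S'_1=S_1$, so $S'=S$. Since $\hat C>0$, we can parametrize the family by $\eta$ and take $W$ to be the local Legendre transform of $\Psi$. A quadratic $\Psi=\Psi_0$ proves everything except the case $|R|=2$.

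In that case, write $V_2=v(p,\eta)$ on the set $V_1=V_1^0$. We must solve the Hamilton–Jacobi equation
$$v(p,\nabla\Psi(p))=V_2^0.\tag{16}$$
At the operating point, the gradient $v_\eta$ is a row of $N_{\mathcal V\setminus1}^{-1}$, and so is nonzero. Prescribe $\Psi=\Psi_0$ on the hyperplane $\bar p+v_\eta^\perp$. These data are compatible with $\nabla\Psi(\bar p)=\bar\eta$, and they are noncharacteristic because $v_\eta$ is transverse to the hyperplane. A smooth first-order equation with compatible noncharacteristic data has a smooth local solution with that gradient [15, Sec. 3.2].

The symmetric matrix $\nabla^2\Psi(\bar p)-\hat C$ vanishes as a quadratic form on $v_\eta^\perp$. Differentiating (16) gives $v_p+\nabla^2\Psi(\bar p)v_\eta=0$, while $S_2=0$ gives $v_p+\hat Cv_\eta=0$. So this matrix also annihilates $v_\eta$, and is therefore zero. ∎

### B. Energy Functions

For such a family, put $F=\partial E^*/\partial\eta$ and $\Gamma=Z\,\partial e/\partial\eta$. Let $F^+$ be the pseudoinverse of $F$. In spectral norms, define
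$$
\beta=\min\Big\{\lambda_{\min}(\mathcal H),\ \frac{\lambda_{\min}\big(\mathcal H(\Lambda+\Lambda^T)\mathcal H\big)}{2\|\Lambda\mathcal H\|}\Big\}>0.
$$

**Proposition 7.** For a family as in Proposition 6, the feedback $E_f=e(\eta)$ is admissible for every $K>0$. The controlled network is passive in each of the following cases.

1. $K\ge k_0I$, where $k_0$ is a constant independent of $M$.
2. $K\ge0$ is arbitrary and, at $\bar\eta$, $F$ is injective and $3\|\Gamma\|\|F^+\|<\beta$.

*Proof.* Put $w=E-E^*(\eta)$, and let $B(\eta)$ have columns $(\partial\mathcal H/\partial\eta_a)E^*$. From (3) and $\mathcal HE^*=Ze$,
$$
\dot w=-\Lambda\mathcal Hw-F\dot\eta,\qquad p=\nabla W+B^Tw+O(|w|^2),\qquad\mathcal HF+B=\Gamma.
$$
A null vector of the Jacobian has $Y^T\omega=0$, and hence $w=0$. The summed swing equations give $\omega=0$, and $\nabla^2W>0$ forces the angle component to vanish. So the feedback is admissible.

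For a smooth symmetric matrix $\Pi(\eta)>0$, take
$$
\bar H=\tfrac12\omega^TM\omega+W(\eta)-W(\bar\eta)-\bar p^T(\eta-\bar\eta)+\tfrac12w^T\Pi w.
$$
This function is locally positive definite. Using $\dot\eta=Y^T\omega$, we obtain
$$
\dot{\bar H}=(u-\bar u)^T\omega-\omega^TK\omega-w^T\Pi\Lambda\mathcal Hw-w^T(\Pi F+B)Y^T\omega+O(|w|^2|\omega|).\tag{17}
$$
In case 1 take $\Pi=\mathcal H$. The third term is negative definite in $w$. Together with a sufficiently large droop, it dominates the cross term. It also absorbs the remainder for small $\omega$.

In case 2 we remove the cross term. Differentiating $\nabla W=\nabla_\eta H(\eta,E^*)$ gives $\nabla^2W=\nabla^2_\eta H+B^TF$. Hence $B^TF$ is symmetric, and so is $F^T\Gamma=F^T\mathcal HF+F^TB$. The matrix
$$
\Delta=\Gamma F^++(\Gamma F^+)^T-(F^+)^TF^T\Gamma F^+
$$
is therefore symmetric and satisfies $\Delta F=\Gamma$. Since $(F^+)^TF^T$ is an orthogonal projection, $\|\Delta\|\le3\|\Gamma\|\|F^+\|<\beta$ near $\bar\eta$.

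Take $\Pi=\mathcal H-\Delta$. Then $\Pi F+B=0$. By the choice of $\beta$, both $\Pi$ and the form $w^T\Pi\Lambda\mathcal Hw$ are positive definite. The latter again absorbs the remainder in (17). ∎

### C. Voltage Regulation with Optimal Dispatch

**Theorem 2.** Let Assumption 1 hold.

1. At a generic operating point, let $|R|=1$, or let $|R|=2$ and $\xi_1^TC\xi_1>0$. Then a feedback $E_f=e(\eta)$ regulates $R$ and makes the network passive for all sufficiently large $K$. If $|R|=2$ and $\xi_1^TC\xi_1<0$, no admissible controller does both, for any $K>0$.
2. On a generic ray, for all sufficiently small $\varepsilon\neq0$ and every nonempty $R$, a feedback $E_f=e(\eta)$ achieves $\|S_R\|_F=\gamma_R$ and makes the network passive for every $K\ge0$. It regulates $R$ if $|R|\le2$.
3. Take one of these feedbacks with a corresponding $K>0$, and any $M,\mu,T,Q,L_c$ as in Section II. Let $P_d$ be a constant demand whose optimal dispatch $P_m^*$ has $P_m^*-P_d$ sufficiently close to $\bar u$. Then the closed loop with (5) has a locally asymptotically stable equilibrium on the constructed family, with $\omega=0$ and $P_m=P_m^*$.

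*Proof.* 1) Set $S_R=0$. In the block form used for Proposition 5, the upper left block of $\hat C$ is empty or equals $\xi_1^TC\xi_1$, and the second block row is arbitrary. If that block is empty or positive, we can make $\hat C$ symmetric positive definite and apply Propositions 6 and 7. If it is negative, Proposition 2 excludes passivity.

2) Let $S_R$ be the minimizer in Proposition 5. It is zero for $|R|\le2$, and $O(\varepsilon)$ otherwise by Theorem 1. By (8), $C+N_RS_R=C_0+O(\varepsilon^2)$, and its upper left block is symmetric. An $O(\varepsilon^2)$ change of its second block row makes the whole matrix symmetric. By (13), this change is $N_US_U$ for some $S_U=O(\varepsilon)$. Thus
$$S=O(\varepsilon),\qquad\hat C=C_0+O(\varepsilon^2)>0.$$

Take the family of Proposition 6. At the operating point, (8) gives
$$
\frac{\partial e}{\partial\eta}=\Big(\frac{\partial E_f}{\partial p}+\frac{\partial E_f}{\partial V}S\Big)\hat C^{-1}=O(\varepsilon),
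$$
so $\Gamma\to0$. By (6) and (7), $E'_{di}=-\hat X_{qi}P_{ei}/\rho_i$. Since $P_e\to0$ and $\partial\rho/\partial\eta$ stays bounded, the rows of $F$ belonging to $E'_d$ converge to the injective matrix
$$-\hat X_q\operatorname{diag}(\rho)^{-1}YC_0^{-1}.$$
Hence $F$ is injective and $F^+$ stays bounded. As $\beta$ has a positive limit, case 2 of Proposition 7 applies for small $\varepsilon$.

3) The optimal dispatch is $P_m^*=Q^{-1}\mathbf 1\lambda^*$, with $\mathbf 1^TP_m^*=\mathbf 1^TP_d$. The inequalities used in Proposition 7 are strict, so we may center $\bar H$ at the nearby member of the family with $Y\bar p=P_m^*-P_d$. Put $\tilde\theta=\theta-\mathbf 1\lambda^*$ and absorb $\mu$ into $M$. By (5) and (17), there is $b>0$ such that, near the equilibrium,
$$
\frac d{dt}\Big(\bar H+\tfrac12\tilde\theta^TT\tilde\theta\Big)\le-b\big(|\omega|^2+|w|^2\big)-\tilde\theta^TL_c\tilde\theta.
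$$
On an invariant set where the right side vanishes, $\omega=0$, $w=0$ and $\tilde\theta=\lambda\mathbf 1$. The swing equations become $\lambda Q^{-1}\mathbf 1=Y(\nabla W(\eta)-\bar p)$. Multiplying by $\mathbf 1^T$ gives $\lambda=0$, and then $\eta=\bar\eta$. LaSalle's invariance principle completes the proof. ∎

**Remark 3.** Theorem 1 does not say that a given grid with conventional voltage regulators is unstable. The inertia in Proposition 3 may be large and the unstable oscillation slow. What is lost is stability for all inertias, gains and communication weights, which [1] provides and Theorem 2 retains.

## VII. CONCLUSIONS

For the lossless sixth-order model, the passivity and optimal dispatch results of [1] extend to exact regulation of any two terminal voltages at generic light loads. At almost every operating point, no admissible excitation controller extends them to three. For larger sets of buses, (14) bounds the voltage sensitivity from below, and the bound is attained at generic light loads.

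The feedbacks of Section VI are centralized, use the network parameters, and are valid near an operating point. We have not determined what decentralized exciters can achieve, or the least droop needed at heavy load. By Theorem 1, a stability theorem for (5) that covers generic operating points with three or more regulated voltages must restrict the inertias, gains or communication weights. Finding the weakest such restriction is a natural next problem.

## REFERENCES

[1] T. Stegink, C. De Persis and A. van der Schaft, "Optimal power dispatch in networks of high-dimensional models of synchronous machines," arXiv:1603.06688, 2016.

[2] T. Stegink, C. De Persis and A. van der Schaft, "An energy-based analysis of reduced-order models of (networked) synchronous machines," arXiv:1809.05019, 2018.

[3] S. Trip, M. Bürger and C. De Persis, "An internal model approach to (optimal) frequency regulation in power grids with time-varying voltages," *Automatica*, vol. 64, 2016.

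[4] C. De Persis and N. Monshizadeh, "Bregman storage functions for microgrid control," arXiv:1510.05811, 2015.

[5] Z. Wang et al., "Distributed optimal frequency control considering a nonlinear network-preserving model," arXiv:1709.01543, 2017.

[6] Y. Chen, K. Shi, I. R. Petersen and E. L. Ratnam, "Unified control of voltage, frequency and angle in electrical power systems: A passivity and negative-imaginary based approach," arXiv:2406.01643, 2024.

[7] M. Khodabakhshloo, E. L. Ratnam and I. R. Petersen, "Passivity control for synchronous machine systems using battery, field current and governor actuation," arXiv:2611.23603, 2026.

[8] F. P. deMello and C. Concordia, "Concepts of synchronous machine stability as affected by excitation control," *IEEE Trans. Power App. Syst.*, vol. 88, 1969.

[9] K. Dey and A. M. Kulkarni, "Analysis of the passivity characteristics of synchronous generators and converter-interfaced systems for grid interaction studies," *Int. J. Electr. Power Energy Syst.*, vol. 129, 2021.

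[10] T. Ishizaki, T. Nishino and A. Chakrabortty, "Equilibrium-independent passivity of power systems: A link between classical and two-axis synchronous generator models," arXiv:2304.00987, 2023.

[11] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[12] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[13] P. Brändén, "Polynomials with the half-plane property and matroid theory," *Adv. Math.*, vol. 216, 2007.

[14] A. Al Ahmadieh and C. Vinzant, "Determinantal representations and the image of the principal minor map," *Int. Math. Res. Not.*, 2024.

[15] L. C. Evans, *Partial Differential Equations*, 2nd ed. American Mathematical Society, 2010.
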